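\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{corollary*}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\xbf}{\mathbf{X}}
\newcommand{\ybf}{\mathbf{Y}}
\newcommand{\zbf}{\mathbf{Z}}
\newcommand{\gbf}{\mathbf{G}}
\newcommand{\thbf}{\boldsymbol{\theta}}
\newcommand{\mhat}{\widehat{\mathbf{m}}_{-k}}

\begin{document}

\title{A Short Proof of the Cooperative Equilibrium in Distributed
Stochastic Gradient Descent with Strategic Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note considers a federated learning game in which a server pays agents
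for stochastic gradients, while each agent privately chooses how many costly
samples to use. Akbay and Tepedelenlioglu proposed a reward based on the
distance between an agent's gradient and the average of the other gradients.
They proved that this reward makes the requested minibatch size a Nash
equilibrium and is budget balanced. We give a shorter proof of their theorem
in its full generality. When the other agents cooperate, their data form a
single pooled sample. It follows that the expected reward lies below a
tangent line of the cost function, which in turn lies below the cost, and
that all three agree at the requested size. The argument needs no
preliminary lemma and never differentiates the utility. It also bounds the
loss from every deviation and applies to nonsmooth costs.
\end{abstract}

\section{Introduction}

In federated learning (FL), a \textit{server} trains a model with stochastic
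gradients that \textit{agents}\footnote{As in \cite{AT22}, the server is
``she'' and an agent is ``he''.} compute on their own data. Larger
minibatches give more accurate gradients, but the agents bear their cost and
the server cannot see how many samples were used. A fixed payment therefore
invites an agent to use as few samples as possible.

Akbay and Tepedelenlioglu \cite{AT22} address this problem by penalizing the
squared distance between each gradient and the average of the others. Their
main theorem states that following the server's request is a Nash
equilibrium, at which each agent is paid exactly his cost in expectation.
Their proof has two stages. First, a lemma evaluates the expected squared
distance for arbitrary minibatch sizes, and the resulting utility is
specialized to a single deviating agent. Second, this utility is extended to
an auxiliary function of a real variable, differentiated twice, and shown to
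be strictly concave with a stationary point at the requested size.

In this note, we shorten both stages of that elementary argument. The first
reduces to the variance of a difference of two sample means, because
cooperating agents act as one large minibatch. The maximization in the second
is replaced by the comparison
\[
\text{expected reward}\ \leq\ \text{tangent to the cost}\ \leq\ \text{cost}.
\]
These inequalities give the equilibrium, and their equality case is budget
balance. The complete proof is in Appendix~\ref{App:Thm}.

\subsection{Related Work}

Quadratic payments for unobserved effort have been studied in several
estimation problems \cite{Cai15,Chen19,Chen25}. The authors in \cite{Cai15}
pay each worker a constant minus a multiple of his squared distance to a
leave-one-out estimate, and induce the desired effort with zero surplus. In
\cite{Chen19}, a similar payment is used for Gaussian sensors with general
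effort costs; the best response is found from the first and second
derivatives of the utility. A data marketplace with linear sampling costs is
studied in \cite{Chen25}. Its payments compare two sample means, and the
choice of sample size is handled through concavity of the utility. The last
two works also allow false reports, which lie outside the model of
\cite{AT22}.

The closest work is \cite{AT22} itself. The model, the mechanism and
Theorem~\ref{Thm} are due to its authors, and the formula for the expected
reward also occurs in their proof. The use of tangents to a convex function
to certify incentives is classical for proper scoring rules \cite{Savage71},
and in \cite{PW22} optimal hidden-action contracts are described as shifted
subtangents of a convexified cost curve. Our contribution is the short
derivation that this idea and pooling give for the mechanism of \cite{AT22}.
No result of the cited papers is used in the proofs.

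\subsection{Notational Conventions}

Vectors are written in boldface and $\|\cdot\|$ is the Euclidean norm. We
write $\Var[\xbf]:=\E\|\xbf-\E\xbf\|^2$, which is the sum of the variances of
the coordinates of $\xbf$. Hence, as for scalars,
$\Var[a\xbf+b\ybf]=a^2\Var[\xbf]+b^2\Var[\ybf]$ for independent $\xbf,\ybf$
and real $a,b$.

\section{System Model}

A server runs stochastic gradient descent on a loss function $\ell$ with the
help of $K\geq2$ agents. The theorem concerns one round at a time. We
therefore fix a round, condition on its current iterate $\thbf$, and omit the
round index.

Agent $k$ selects a minibatch size $S_k\in\mathcal{S}:=\{0,1,\dots,n\}$,
where $S_k=0$ means that he stays out. Otherwise, he draws data points
$\zbf_{k,1},\dots,\zbf_{k,S_k}$ and sends
\begin{equation*}
\xbf_k:=\frac{1}{S_k}\sum\nolimits_{j=1}^{S_k}\gbf_{k,j},
\qquad \gbf_{k,j}:=\nabla_{\thbf}\,\ell(\thbf;\zbf_{k,j}).
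\end{equation*}
His choice costs him $h(S_k)$, where
$h:\mathbb{R}_{\geq0}\to\mathbb{R}_{\geq0}$ is common to all agents. We use
the following assumptions.

\begin{assumption}\label{As:Data}
The data points are independent and identically distributed (i.i.d.), within
and across agents, and $\sigma^2:=\Var[\gbf_{k,j}]$ satisfies
$0<\sigma^2<\infty$.
\end{assumption}

\begin{assumption}\label{As:Cost}
The function $h$ vanishes at $0$ and increases strictly. On
$\mathbb{R}_{>0}$, it is convex and differentiable.
\end{assumption}

Assumption~\ref{As:Data} is the sampling model of \cite{AT22}, where the
conditions on $K$ and $\sigma^2$ are implicit in the definition of the
reward. It implies that an average of $N$ single-sample gradients has
variance $\sigma^2/N$. Assumption~\ref{As:Cost} is the cost assumption of
\cite{AT22} without the second derivative. It allows a jump at $0$, that is,
a fixed cost of participation.

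\section{Problem Formulation}

The server requests a size $\nu\in\{1,\dots,n\}$ and pays agent $k$ a reward
$R_k$ computed from the gradients she receives. An agent is
\textit{cooperative} if he selects $\nu$. Let $\E_s$ denote expectation when
agent $k$ selects $s$ and all other agents are cooperative. His expected
utility is then
\begin{equation*}
u_k(s):=\E_s[R_k]-h(s).
\end{equation*}
A Nash equilibrium is tested only against unilateral deviations, so the two
design goals of \cite{AT22} read as follows.

\begin{definition}
A reward mechanism has a \textit{\textbf{cooperative Nash equilibrium}} if
$u_k(s)\leq u_k(\nu)$ for every agent $k$ and every $s\in\mathcal{S}$. It is
\textit{\textbf{budget balanced}} if $\E_\nu[R_k]=h(\nu)$ for every $k$.
\end{definition}

\section{Reward Mechanism Analysis}

Let $\mhat$ be the average of the gradients $\xbf_i$ sent by the
participating agents $i\neq k$. The \textit{output agreement} mechanism of
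\cite{AT22} pays
\begin{equation}\label{Eq:Reward}
R_k=h(\nu)+h'(\nu)\left(\frac{\nu K}{K-1}
-\frac{\nu^2}{\sigma^2}\|\xbf_k-\mhat\|^2\right)
\end{equation}
when agent $k$ and at least one other agent participate. In all other cases,
$R_k=0$.

\begin{theorem}[{\cite[Theorem~1]{AT22}}]\label{Thm}
Under Assumptions~\ref{As:Data} and~\ref{As:Cost}, cooperation is a Nash
equilibrium of the mechanism \eqref{Eq:Reward}, and the mechanism is budget
balanced.
\end{theorem}

The proof is given in Appendix~\ref{App:Thm}. It uses $h'(\nu)$ only as the
nonnegative slope of a line that supports $h$ at $\nu$. Keeping track of the
slack in that proof gives the following refinement.

\begin{corollary}\label{Cor}
Keep Assumption~\ref{As:Data}. In place of Assumption~\ref{As:Cost}, suppose
that $h(0)=0$ and that some $c\geq0$ satisfies
\begin{equation}\label{Eq:Support}
h(s)\geq h(\nu)+c\,(s-\nu),\qquad s=1,\dots,n.
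\end{equation}
With $c$ in place of $h'(\nu)$ in \eqref{Eq:Reward}, the conclusions of
Theorem~\ref{Thm} hold, and
\begin{equation}\label{Eq:Loss}
u_k(s)\leq-\,c\,\frac{(s-\nu)^2}{s},\qquad s=1,\dots,n.
\end{equation}
For each $s$, equality holds in \eqref{Eq:Loss} exactly when it holds in
\eqref{Eq:Support}.
\end{corollary}

The proof is given in Appendix~\ref{App:Cor}. Under
Assumption~\ref{As:Cost}, we may take $c=h'(\nu)$, which is positive because
convexity gives $h'(\nu)\geq 2\big(h(\nu)-h(\nu/2)\big)/\nu$. Thus,
\eqref{Eq:Loss} also recovers a fact obtained within the proof in
\cite{AT22}: the request $\nu$ is the only best response among positive
sizes. Staying out ties with it, since both give zero utility.

\section{Numerical Example}

We illustrate the comparison with parameter values from the experiments in
\cite{AT22}, namely $\nu=8$ and $h(s)=s+1$ for $s>0$. Here the cost coincides
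with its tangent, so \eqref{Eq:Loss} is an equality. For every $K\geq2$, the
mechanism \eqref{Eq:Reward} gives $\E_s[R_k]=17-64/s$ and
$u_k(s)=-(s-8)^2/s$. Some exact values are listed below.
\[
\begin{array}{c|rrrr}
s         &   2 &  4 & 8 & 16\\ \hline
\E_s[R_k] & -15 &  1 & 9 & 13\\
h(s)      &   3 &  5 & 9 & 17\\
u_k(s)    & -18 & -4 & 0 & -4
\end{array}
\]

\section{Conclusion}

In this note, the equilibrium theorem of Akbay and Tepedelenlioglu is derived
from a single chain of inequalities. Against cooperative peers, an agent's
expected reward never exceeds his cost, and it equals his cost when he
follows the request. The same chain measures the loss from a deviation and
shows that a supporting line can take the place of smoothness. Like the
original theorem, these results assume that the server knows $\sigma^2$.

\onecolumn
\appendices
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{Thm}}\label{App:Thm}

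\begin{theorem*}
Under Assumptions~\ref{As:Data} and~\ref{As:Cost}, cooperation is a Nash
equilibrium of the mechanism \eqref{Eq:Reward}, and the mechanism is budget
balanced.
\end{theorem*}

\begin{proof}
Let agent $k$ select $s\geq1$ while the others select $\nu$. Then $\xbf_k$
and $\mhat$ are the averages of two disjoint sets of $s$ and $(K-1)\nu$
i.i.d. gradients. Their difference has mean zero, so its expected squared
norm is its variance, $\sigma^2/s+\sigma^2/((K-1)\nu)$. Substituting into
\eqref{Eq:Reward},
\begin{equation}\label{Eq:Chain}
\E_s[R_k]\;=\;h(\nu)+h'(\nu)\left(\nu-\frac{\nu^2}{s}\right)
\;\leq\;h(\nu)+h'(\nu)(s-\nu)\;\leq\;h(s).
\end{equation}
The first inequality holds because its two sides differ by
$h'(\nu)(s-\nu)^2/s$ and $h$ is increasing. The second holds because $h$ is
convex on $\mathbb{R}_{>0}$. Both are equalities at $s=\nu$, which is budget
balance. Since also $u_k(0)=0$, we have $u_k(s)\leq0=u_k(\nu)$ for all
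$s\in\mathcal{S}$, which is the equilibrium condition.
\end{proof}

\section{Proof of Corollary~\ref{Cor}}\label{App:Cor}

\begin{corollary*}
Suppose that Assumption~\ref{As:Data} holds, $h(0)=0$, and $c\geq0$ satisfies
\eqref{Eq:Support}. With $c$ in place of $h'(\nu)$ in \eqref{Eq:Reward}, the
conclusions of Theorem~\ref{Thm} and the bound \eqref{Eq:Loss} hold. For each
$s$, equality holds in \eqref{Eq:Loss} exactly when it holds in
\eqref{Eq:Support}.
\end{corollary*}

\begin{proof}
Repeat the preceding proof with $c$ in place of $h'(\nu)$. The first
inequality of \eqref{Eq:Chain} has slack $c(s-\nu)^2/s\geq0$, and the second
is now the hypothesis \eqref{Eq:Support}. The conclusions of
Theorem~\ref{Thm} follow as before. The two slacks add up to $-u_k(s)$, which
gives \eqref{Eq:Loss} and its equality case.
\end{proof}

\end{document}
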